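# Conservation Laws Undo Aggregation: Exact Gradient Inversion of Attention Layers in the Low-Rank Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Known attacks that recover a whole batch exactly from an honestly computed gradient rely on ReLU activations or on a finite vocabulary. We identify a third source of leakage, the symmetries of the architecture. Each symmetry gives a conservation law that every example's gradient obeys separately. Enough laws determine the summands of an aggregated gradient through one linear system.

Consider a causal softmax attention layer with $H$ heads of dimension $r\ge3$. Let the batch have $T\le r(\sqrt{H/2}-3/2)$ real-valued tokens, in sequences of length at most $r$ that follow a known start token. We prove that, for almost all weights of the layer, its gradient reveals every token exactly in polynomial time, provided the inputs and the upstream gradient have full column rank. The rest of the network is arbitrary. As $H$ grows, the bound on $T$ is asymptotically tight for our linear system. The same principle splits the gradients of bidirectional attention and of gated layers with analytic gates. In a sufficiently deep decoder with gated feed-forward blocks, the laws of different layers can be pooled, which raises the number of linearly independent tokens to about half the model width under a separate bound on sequence length. All results assume exact arithmetic.

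## 1 Introduction

**Federated Learning** lets clients train a shared model by sending gradients to a server [2]. Much of its privacy is expected to come from aggregation, since the server sees only a sum over examples, or over clients [3].

**Gradient Inversion Attacks** try to undo this sum [4, 5]. Dimitrov et al. [1] showed with SPEAR that an honest-but-curious server can do so exactly for a fully connected ReLU layer. The low rank of the gradient fixes the batch up to a change of basis, and an exponential-time search for the zeros created by ReLU finds the right basis. They name two limitations: the restriction to ReLU layers and the running time.

Softmax attention and smooth gates create no such zeros. DAGER [6] inverts transformers by testing candidates from a finite vocabulary, which continuous inputs do not have. APRIL [7] handles continuous inputs, but its closed-form attack is for a single example.

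**This Work: Inversion from Symmetry** An attention head computes the same function if its value matrix is multiplied by an invertible $r\times r$ matrix and its output matrix by the inverse. Its gradient therefore satisfies $r^2$ linear identities, known as conservation laws [8, 9, 10]. For the aggregated gradient these identities say nothing about the data. However, each example's share satisfies them too. Low rank confines the shares to a known space with $2T^2$ parameters, and we show that about $2T^2$ laws leave only the shares and their linear combinations.

**Main Contributions:**

- A general theorem that turns conservation laws into per-example gradients, for almost all weights of a layer with full-rank inputs and upstream gradient, inside any network (Theorem 3.4). It covers bidirectional attention and analytic gated layers, with an asymptotically optimal number of laws (Corollary 3.6).
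- Under the same rank conditions, exact polynomial-time recovery of continuous tokens from one causal attention layer. The batch may have about $r\sqrt{H/2}$ tokens, in sequences of length at most $r$ after a known start token (Theorem 5.1).
- An extension across depth (Theorem 5.2). At the dimensions of Llama 2 7B [21] and almost all parameters, it covers 2048 linearly independent tokens in sequences of length up to 584.

## 2 Method Overview

**Setting** The columns of $X\in\mathbb R^{n\times T}$ are the tokens entering a layer. They are partitioned into examples $I_1,\dots,I_b$. A *mixing layer* with $H$ heads of dimension $r$ outputs

$$Z=\sum_{h=1}^H O_hV_hXP_h^\top,\qquad V_h\in\mathbb R^{r\times n},\quad O_h\in\mathbb R^{d\times r}.$$

The matrix $P_h=P(\omega_h)\in\mathbb R^{T\times T}$ is block diagonal with respect to the examples. It may depend on $X$, and it is real analytic in a further weight vector $\omega_h$. We write $\mathcal P$ for the closure of the set of all $P(\omega)$, and put $\kappa=\lceil T/r\rceil$. There are two main cases.

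- *Attention.* Here $\omega=(Q,K)$ with $Q,K\in\mathbb R^{r\times n}$. Row $t$ of $P$ is the softmax of the scores $\langle\Theta_tQx_t,\Theta_sKx_s\rangle$ over the tokens $s$ visible to $t$. The $\Theta_t$ are known orthogonal matrices that depend on position, so rotary embeddings are allowed. The usual factor $r^{-1/2}$ is absorbed into $Q$.
- *Gated layers.* Here $r=1$, the heads are the neurons, each token is its own example, and $P(\omega)=\operatorname{diag}\sigma(X^\top\omega)$. The gate $\sigma$ is analytic and nonconstant, as in SwiGLU and GEGLU.

We fix the batch and all weights outside the layer. The upstream gradient $\Delta=\partial\mathcal L/\partial Z$ is then a function of $Z$, and we allow it to be *any* Borel function. The server knows the layer's weights and their gradients. It needs neither the labels, nor $b$, nor $T$.

"Almost all" refers to Lebesgue measure. Running times count exact arithmetic operations and eigendecompositions of real diagonalizable matrices. Our algorithms are randomized and succeed with probability one.

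**Low Rank** As in [1], the gradients reveal the column spaces of $X$ and $\Delta$. An example's share of the gradient is obtained by applying a projection to each of these spaces.

**Conservation Laws** Requiring the projected gradient to obey the laws gives linear equations for the two projections. With enough heads, the true projections span all solutions (Sec. 3).

**Causal Structure** Within one sequence, the causal mask reveals the span of every prefix. The query gradient then identifies the tokens one at a time (Sec. 4).

## 3 Gradient Disaggregation via Conservation Laws

We first derive the linear system, then show when it has no spurious solutions, and finally count the heads this requires. Proofs not given here are in App. B.

We repeatedly use one standard fact. If a matrix depends analytically on Euclidean parameters and has rank at least $k$ at one point, then it has rank at least $k$ almost everywhere. The witnessing point may use limits $P\in\mathcal P$, because a nonzero minor stays nonzero nearby.

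### 3.1 Every Example Obeys the Laws

The chain rule gives

$$\nabla O_h=\Delta P_hX^\top V_h^\top,\qquad \nabla V_h=O_h^\top\Delta P_hX^\top. \tag{1}$$

Hence $O_h^\top\nabla O_h=\nabla V_h\,V_h^\top$, which is the conservation law of head $h$.

The server computes $\mathcal U=\sum_h\operatorname{col}(\nabla O_h)$ and $\mathcal W=\sum_h\operatorname{col}(\nabla V_h^\top)$. It then finds all linear maps $\Phi:\mathcal U\to\mathcal U$ and $\Psi:\mathcal W\to\mathcal W$ with

$$O_h^\top\,\Phi\,\nabla O_h=\big(V_h\,\Psi\,\nabla V_h^\top\big)^\top\qquad(h=1,\dots,H). \tag{2}$$

Let $\Pi_i\in\mathbb R^{T\times T}$ be the coordinate projection onto $I_i$.

**Theorem 3.1.** *Suppose that $X$ and $\Delta$ have full column rank, $\mathcal U=\operatorname{col}\Delta$ and $\mathcal W=\operatorname{col}X$. Write $\Phi\Delta=\Delta E$ and $\Psi X=XF^\top$. Then (2) is equivalent to*

$$A_h^\top(EP_h-P_hF)B_h=0\quad\text{for all }h,\qquad A_h=\Delta^\top O_h,\quad B_h=X^\top V_h^\top. \tag{3}$$

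*The pair $(\Phi_i,\Psi_i)$ given by $E=F=\Pi_i$ is a solution. Applied to $\nabla O_h$ and $\nabla V_h^\top$, it returns the share of example $i$.*

*Proof.* By (1), the two sides of (2) are $A_h^\top EP_hB_h$ and $A_h^\top P_hFB_h$. Each $P_h$ commutes with $\Pi_i$. Applying $\Phi_i$ or $\Psi_i$ replaces $P_h$ in (1) by its $i$-th diagonal block. ∎

If the $b$ pairs $(\Phi_i,\Psi_i)$ span all solutions, we say that the gradient *splits*. A Gaussian random solution is then $\sum_ic_i(\Phi_i,\Psi_i)$ with distinct $c_i$, so its eigenprojections are the $\Phi_i$ and $\Psi_i$.

### 3.2 Ruling Out Spurious Solutions

**Definition 3.2.** A *test* is a triple $(P,A,B)$ with $P\in\mathcal P$ and $A,B\in\mathbb R^{T\times r}$. It imposes the equation $A^\top(EP-PF)B=0$. A list of tests is *complete* if its only solutions are $E=F\in\operatorname{span}(\Pi_1,\dots,\Pi_b)$.

For example, one test can inspect any $r\times r$ submatrix of $EP-PF$.

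We would like to let each head play the role of a test. The difficulty is that changing a head also changes $\Delta$, through a network that we do not control. We remove this dependence by setting aside $\kappa$ heads, whose output matrices can produce any value of $Z$. We call the last $\kappa$ heads *spare* and the others *working*. Let $\theta$ collect the weights of the working heads.

**Lemma 3.3.** *Let $X$ have full column rank and let $\mathcal P$ contain an invertible matrix. Suppose that a Borel property $\mathcal G(\theta,\Delta)$ holds for almost all $\theta$, for each fixed $\Delta$ of full column rank. Then, for almost all weights of the layer, the actual upstream gradient $\Delta$ either is rank deficient or satisfies $\mathcal G(\theta,\Delta)$.*

The division into spare and working heads is used only in the analysis.

**Theorem 3.4.** *Let $X$ have full column rank and let $\mathcal P$ contain an invertible matrix. Suppose that there is a complete list of $w\ge\kappa$ tests and that $H\ge w+\kappa$. Then, for almost all weights of the layer, the gradient splits whenever $\Delta$ has full column rank.*

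*Proof.* First fix any $\Delta$ of full column rank. The linear map $(O_h,V_h)\mapsto(A_h,B_h)$ is onto, so we may choose $A_h$ and $B_h$ freely.

Over the working heads, the matrices $(P_1B_1|P_2B_2|\cdots)$ and $(P_1^\top A_1|P_2^\top A_2|\cdots)$ can have rank $T$. To see this, give $\kappa$ heads the same invertible $P$, and let their $A_h$, and likewise their $B_h$, jointly span $\mathbb R^T$. Thus both ranks are $T$ for almost all $\theta$.

The equations (3) of the working heads have rank at most $2T^2-b$, by Theorem 3.1. They attain this rank when $w$ of the heads form a complete list. Hence they attain it for almost all $\theta$.

Lemma 3.3 transfers these three rank conditions to the actual $\Delta$. By (1), the first two give $\mathcal U=\operatorname{col}\Delta$ and $\mathcal W=\operatorname{col}X$. By the third, the solution space has dimension at most $b$. It contains the $b$ independent pairs $(\Phi_i,\Psi_i)$. ∎

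### 3.3 Counting Heads

A few matrices in $\mathcal P$ that separate the examples are enough to bound $w$.

**Lemma 3.5.** *Suppose that $P^{(1)},\dots,P^{(q)}\in\mathcal P$ and that the equations $EP^{(j)}=P^{(j)}F$ force $E=F\in\operatorname{span}(\Pi_i)$. Then there is a complete list of at most $2T^2/r^2+2q\kappa$ tests.*

**Corollary 3.6.** *Let $X$ have full column rank. In each case below, for almost all weights of the layer, the gradient splits whenever $\Delta$ has full column rank.*

1. *Bidirectional attention with $r\ge3$, sequences of any lengths at least two, and $H\ge2T^2/r^2+7\kappa$.*
2. *A gated layer with at least $2T^2$ neurons.*

In the second case the range of $\Psi_t$ is the line through $x_t$. Every token is thus recovered up to scale. It is recovered exactly if the layer has biases, that is, if one input coordinate is constant and equal to one.

System (2) has $Hr^2$ equations, so splitting requires

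$$Hr^2\ge2T^2-b. \tag{4}$$

Both cases match this to leading order as $T/r\to\infty$.

## 4 Recovering the Tokens of Causal Attention

We now consider causal attention with $r\ge3$. All sequences begin with the same known token $x_0$, and we call the other tokens *private*. The start token sees only itself, so we keep one copy of it, as column $0$, and add up its upstream gradients. It is counted once in $T$ and is not counted in the sequence lengths.

### 4.1 Separating the Sequences

The shared token connects the sequences, but a change of coordinates disconnects them. Put $\bar x_t=x_t-x_0$ for private $t$, and let $\bar X=(x_0|\bar x_1|\cdots|\bar x_{T-1})$. Let $J$ be the identity matrix with column $0$ replaced by the all-ones vector. Then $X^\top=J\bar X^\top$. Since the rows of $P$ sum to one,

$$J^{-1}PJ=\operatorname{diag}(1,P'),$$

where $P'$ is the private submatrix of $P$. It is lower triangular and has one diagonal block per sequence.

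The layer is therefore a mixing layer with input $\bar X$, upstream gradient $\Delta J$, and $b+1$ examples, one of which is the start token.

**Lemma 4.1.** *If $X$ has full column rank, the limits of $P'$ include the identity, every diagonal matrix with entries in $(0,1)$, and the matrix with ones at $(t,t-1)$ within each sequence and zeros elsewhere. The mixing layer has a complete list of $2\kappa^2+\kappa$ tests.*

Theorem 3.4 thus applies when $H\ge2\kappa(\kappa+1)$, which we assume for the rest of this section.

### 4.2 Prefixes from the Output Gradient

Fix a sequence $i$ and number its private tokens $1,\dots,\ell$, where $\ell\le r$. Let $\bar X_i$, $\Delta_i$ and $P_{h,i}$ be its parts of $\bar X$, $\Delta$ and $P_h'$. After splitting, the server knows $\operatorname{col}\bar X_i$, $\operatorname{col}\Delta_i$ and

$$(\Phi_i\nabla O_h)^\top=V_h\bar X_iP_{h,i}^\top\Delta_i^\top.$$

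If $V_h$ is injective on $\operatorname{col}\bar X_i$, it can be cancelled. This yields the invertible map

$$N_h=\bar X_iP_{h,i}^\top\Delta_i^\top:\ \operatorname{col}\Delta_i\to\operatorname{col}\bar X_i.$$

**Lemma 4.2.** *Fix $X$ and $\Delta$ of full column rank. For almost all $\theta$, the maps $V_1,V_2,V_3$ are injective on $\operatorname{col}\bar X_i$, and the commutator $C=[N_2N_1^{-1},N_3N_1^{-1}]$ satisfies*

$$\ker C^t=\mathcal F_t:=\operatorname{span}(\bar x_1,\dots,\bar x_t)\qquad(0\le t\le\ell).$$

### 4.3 Tokens from the Query Gradient

The prefix spaces determine each $\bar x_t$ only up to scale and up to earlier tokens. The query gradient removes both ambiguities. It has the form

$$\nabla Q_h=\sum_{t\text{ private}}\xi_{h,t}\,x_t^\top,$$

where $\xi_{h,t}$ is the gradient with respect to the query $Q_hx_t$. The start token contributes nothing, because its softmax has a single entry. Within a sequence, define

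$$\mathcal K_{h,t}=\operatorname{span}\{\Theta_t^\top(\Theta_sK_hx_s-\Theta_0K_hx_0):1\le s\le t\}.$$

**Lemma 4.3.** *Fix $X$ and $\Delta$ of full column rank, with all sequence lengths at most $r$. We always have $\xi_{h,t}\in\mathcal K_{h,t}$. For almost all $\theta$:*

1. *the rows of the $\nabla Q_h$ of the working heads span the same space as the private tokens;*
2. *in every sequence and for every $t$, the vectors $\xi_{1,t+1},\dots,\xi_{1,\ell}$ are linearly independent modulo $\mathcal K_{1,t}$.*

By part 1, the server can compute the functional $\lambda$ on $\operatorname{col}X$ that vanishes on the private tokens and has $\lambda(x_0)=-1$. It satisfies $\lambda(\bar x_t)=1$ for every private $t$, which fixes the scales. The start token thus plays the role that the bias gradient plays in [1].

## 5 Final Algorithm and Complexity Analysis

### 5.1 Final Algorithm

**Algorithm 1** (inverting one causal attention layer)

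1. Compute $\mathcal U$ and $\mathcal W$, and solve (2).
2. Obtain the pairs $(\Phi_i,\Psi_i)$ from a random solution. Discard the pair with $\Psi_ix_0=x_0$.
3. Compute $\lambda$ from the query gradients.
4. For each sequence $i$, compute the spaces $\mathcal F_t$ by Lemma 4.2, and set $G=(\Psi_i\nabla Q_1^\top)^\top$. For $t=1,\dots,\ell$:
   - (a) Find $v\in\mathcal F_t$ orthogonal to $f_1,\dots,f_{t-1}$ with $\lambda(v)=1$. Output $x_t=x_0+v$.
   - (b) Compute $\mathcal K_{1,t}$ from $x_0,\dots,x_t$. Find a nonzero $f_t\in\mathcal F_\ell$ orthogonal to $\mathcal F_{t-1}$ with $Gf_t\in\mathcal K_{1,t}$.

**Theorem 5.1.** *Consider a causal attention layer with $H$ heads of dimension $r\ge3$, inside an arbitrary network. Let its input $X$ have full column rank $T$ and consist of sequences of length at most $r$ after a common known start token. Suppose that*

$$H\ge2\kappa(\kappa+1),\qquad\kappa=\lceil T/r\rceil.$$

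*Then, for almost all weights of the layer, the following holds. If $\Delta$ has full column rank, Algorithm 1 outputs every sequence exactly, with its tokens in order, in polynomial time.*

*Proof.* The gradient splits by Theorem 3.4 and Lemma 4.1. There are at least three working heads, and Lemma 3.3 transfers the conclusions of Lemmas 4.2 and 4.3 to the actual $\Delta$. It remains to check the loop in step 4.

We have $\Psi_ix_t=\bar x_t$ for the tokens of sequence $i$, and $\Psi_ix_t=0$ for all others. Hence $G=\sum_{s=1}^\ell\xi_{1,s}\bar x_s^\top$. We show by induction that step (a) finds $\bar x_t$, and that $f_t^\top\bar x_s\neq0$ exactly when $s=t$.

By induction, the vectors of $\mathcal F_t$ orthogonal to $f_1,\dots,f_{t-1}$ are the multiples of $\bar x_t$. The condition $\lambda(v)=1$ selects $\bar x_t$.

For $f$ orthogonal to $\mathcal F_{t-1}$, we have $Gf=\sum_{s\ge t}(f^\top\bar x_s)\,\xi_{1,s}$. By Lemma 4.3, this lies in $\mathcal K_{1,t}$ exactly when $f^\top\bar x_s=0$ for all $s>t$. So $f_t$ exists and has the claimed form.

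Apart from the eigendecomposition in step 2, every step is Gaussian elimination on a system of polynomial size. ∎

### 5.2 Analysis

**Running Time** The largest system is (2). It has $Hr^2$ equations in $2T^2$ unknowns and takes $O(Hr^2T^4)$ operations to solve.

**Number of Tokens** The hypothesis on $H$ holds whenever $T\le r(\sqrt{H/2}-3/2)$. By (4), the gradient cannot split when $T>r\sqrt{H/2}+1/2$. With the usual model width $d=Hr$, the threshold for splitting is therefore

$$T=(1+o(1))\,\frac{d}{\sqrt{2H}}\qquad\text{as }H\to\infty.$$

For a fixed number $H\ge4$ of heads, the number of recoverable tokens grows linearly with the width.

### 5.3 Pooling the Laws Across Depth

Residual connections let the server write the laws of different layers in terms of the same unknown. We show this for the following decoder, which has width $d=Hr$ and $2L$ blocks.

The stream starts at the matrix $S^1\in\mathbb R^{d\times T}$ of input embeddings, whose column $0$ is the known start token. Block $j$ computes

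$$X^j=\Gamma^jS^jD^j,\qquad S^{j+1}=S^j+\sum_hO_h^jV_h^jX^j(P_h^j)^\top.$$

The first formula is RMS normalization. The gain $\Gamma^j$ is diagonal, and $D^j$ is diagonal with entries $(\|s_t^j\|^2/d+\varepsilon)^{-1/2}$ for a fixed $\varepsilon>0$. Odd blocks are causal attention with $H$ heads of dimension $r\ge3$. Even blocks are gated layers with $m\ge T$ neurons. The logits are $UX^{2L+1}$, for a free matrix $U$ with more than $T$ rows. The loss is the cross-entropy summed over all positions, with arbitrary labels.

**Theorem 5.2.** *Let the input embeddings be linearly independent, let $\ell$ be the largest sequence length, and put $\kappa'=\lceil(T-1)/(r-1)\rceil$. Suppose that*

$$T\le r\lfloor H/2\rfloor,\qquad\kappa'(\kappa'+1)\le LH,\qquad\ell^2\le(L-1)m.$$

*Then, for almost all parameters of the decoder, a polynomial-time algorithm recovers the columns of $X^1$ exactly from the gradient, grouped by sequence.*

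The attention laws first separate the sequences. The laws of the gated blocks are then reused for each sequence, to separate its tokens. For $L=H=32$, $r=128$ and $m=11008$, Theorem 5.1 covers $T\le384$ and $\ell\le128$ from one layer. Theorem 5.2 covers $T\le2048$ and $\ell\le584$.

Training does not lead into the exceptional sets of these theorems.

**Corollary 5.3.** *Fix finitely many batches and a loss that is analytic in the parameters. Train by SGD on these batches from an initialization that has a density. For all but finitely many step sizes, the conclusions of Theorems 3.4, 5.1 and 5.2 hold almost surely in every round that meets their hypotheses.*

## 6 Related Work

**Gradient Inversion for Fully Connected Layers** We take from SPEAR [1] the view of inversion as finding a basis for a low-rank gradient, together with its two full-rank assumptions. SPEAR++ [12] and the peeling attack of [13] reach larger batches empirically, again using ReLU. Li et al. [14] apply hidden subset sum algorithms after modelling the backpropagated signal as binary. Wang, Lee and Lei [15] prove approximate recovery by tensor decomposition at random or designed weights. None of these treats attention.

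**Gradient Inversion for Transformers** The closest attacks are DAGER [6] and APRIL [7]. DAGER uses the low rank of attention gradients to test discrete candidates. On text it handles more tokens than Theorem 5.1 does, and recent attacks extend this line empirically [16, 17]. APRIL derives a linear identity from the attention gradients and combines it with the gradient of a learned position embedding to recover one image. To our knowledge, Theorem 5.1 is the first guarantee of exact recovery of a batch of continuous sequences from one attention layer.

**Conservation Laws** The identities we use are known from the study of training dynamics [8, 9], including for attention [10, 11]. Our contribution is to impose them on the unknown summands of a gradient and to prove that they determine those summands.

**Decomposition Algorithms** Finding a direct sum decomposition from the maps that intertwine a family of matrices is a classical technique [18, 19]. Diagonalizing a random combination goes back to Jennrich's algorithm [20]. These methods are given the matrices in full. For $T>r$, the server sees $\Delta P_hX^\top$ only through $r$ row combinations and $r$ column combinations. The conservation law is the part of the intertwining equation that it can still evaluate.

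## 7 Limitations

We assume exact gradients and exact arithmetic. We prove no bound on the conditioning of our systems and report no experiments. The results therefore do not establish an attack under rounding or added noise, and dense elimination would be very expensive at the sizes quoted above.

The rank assumptions exclude $T>d$ and repeated private token vectors. For bidirectional attention we recover per-example gradients, but not individual tokens. Bound (4) applies to our linear system and does not rule out other attacks. ReLU layers satisfy (1), but their gates depend on $V_h$, so our theorems do not cover them.

## 8 Conclusion

Exact inversion of a batch requires neither sparse activations nor discrete inputs. For the layers studied here, under full-rank conditions and at almost all weights, about $2T^2$ conservation laws suffice to split a gradient over $T$ tokens by linear algebra. Attention is especially exposed, because each head supplies a number of laws that is quadratic in its dimension.

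## References

[1] D. I. Dimitrov, M. Baader, M. N. Müller, M. Vechev. SPEAR: Exact gradient inversion of batches in federated learning. NeurIPS, 2024.

[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.

[3] K. Bonawitz et al. Practical secure aggregation for privacy-preserving machine learning. CCS, 2017.

[4] L. Zhu, Z. Liu, S. Han. Deep leakage from gradients. NeurIPS, 2019.

[5] J. Geiping, H. Bauermeister, H. Dröge, M. Moeller. Inverting gradients: How easy is it to break privacy in federated learning? NeurIPS, 2020.

[6] I. Petrov, D. I. Dimitrov, M. Baader, M. N. Müller, M. Vechev. DAGER: Exact gradient inversion for large language models. NeurIPS, 2024.

[7] J. Lu, X. S. Zhang, T. Zhao, X. He, J. Cheng. APRIL: Finding the Achilles' heel on privacy for vision transformers. CVPR, 2022.

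[8] S. S. Du, W. Hu, J. D. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. NeurIPS, 2018.

[9] D. Kunin, J. Sagastuy-Brena, S. Ganguli, D. Yamins, H. Tanaka. Neural mechanics: Symmetry and broken conservation laws in deep learning dynamics. ICLR, 2021.

[10] S. Marcotte, R. Gribonval, G. Peyré. Transformative or conservative? Conservation laws for ResNets and Transformers. ICML, 2025.

[11] K. Nguyen, G. Montúfar. On parameter symmetries and conservation laws in gradient flow. arXiv:2609.34549, 2026.

[12] A. Bakarsky, D. I. Dimitrov, M. Baader, M. Vechev. SPEAR++: Scaling gradient inversion via sparsely-used dictionary learning. arXiv:2510.24200, 2025.

[13] S. Shariati, M. Alambardar Meybodi. Cascading gradient inversion via LT-code inspired peeling in federated learning. arXiv:2609.09659, 2026.

[14] Q. Li et al. Perfect gradient inversion in federated learning: A new paradigm from the hidden subset sum problem. arXiv:2409.14260, 2024.

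[15] Z. Wang, J. D. Lee, Q. Lei. Reconstructing training data from model gradient, provably. AISTATS, 2023.

[16] Y. Li, Q. Li. SOMP: Scalable gradient inversion for large language models via subspace-guided orthogonal matching pursuit. arXiv:2603.16761, 2026.

[17] O. Shrikanth, S. Dambalkar, P. J. Pal, A. R. Basani, A. K. Paul. Stealing exact training data from other clients during federated learning. arXiv:2611.24689, 2026.

[18] A. Chistov, G. Ivanyos, M. Karpinski. Polynomial time algorithms for modules over finite dimensional algebras. ISSAC, 1997.

[19] A. Garg, N. Kayal, C. Saha. Learning sums of powers of low-degree polynomials in the non-degenerate case. FOCS, 2020.

[20] R. A. Harshman. Foundations of the PARAFAC procedure. UCLA Working Papers in Phonetics 16, 1970.

[21] H. Touvron et al. Llama 2: Open foundation and fine-tuned chat models. arXiv:2307.09288, 2023.

[22] J. D. Lee, M. Simchowitz, M. I. Jordan, B. Recht. Gradient descent only converges to minimizers. COLT, 2016.

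## A Broader Impact

These results describe what a curious server can compute, so they could inform attacks as well as defenses. They show that smooth activations and continuous inputs do not by themselves protect a low-rank gradient. Deployments that need a guarantee should use a mechanism that provides one, such as differential privacy.

## B Deferred Proofs

### B.1 Proof of Lemma 3.3

Let $\mathcal B$ be the set of pairs $(\theta,Z)$ for which $\Delta(Z)$ has full column rank and $\mathcal G(\theta,\Delta(Z))$ fails. Here $\theta$ and $Z$ are treated as independent variables. The set is Borel, and its section at each $Z$ is null by assumption. By Fubini's theorem, the section $\mathcal B_\theta=\{Z:(\theta,Z)\in\mathcal B\}$ is null for almost all $\theta$.

Stack the matrices $V_hXP_h^\top$ of the spare heads into $Y_{\rm sp}\in\mathbb R^{\kappa r\times T}$. It has rank $T$ if these heads share an invertible $P$ and the rows of their $V_hX$ span $\mathbb R^T$. So it has rank $T$ for almost all spare $(V_h,\omega_h)$.

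Fix such spare weights and such a $\theta$. Let $O_{\rm sp}$ be the concatenation of the spare output matrices. Then

$$Z=Z_{\rm work}(\theta)+O_{\rm sp}Y_{\rm sp}$$

is a surjective affine function of $O_{\rm sp}$. The preimage of the null set $\mathcal B_\theta$ is therefore null. A second application of Fubini's theorem finishes the proof. ∎

### B.2 Proof of Lemma 3.5

We first prove the following claim. For every space $\mathcal M$ of $T\times T$ matrices, there are at most $\dim\mathcal M/r^2+2\kappa$ pairs $A,B\in\mathbb R^{T\times r}$ such that only $M=0$ in $\mathcal M$ satisfies all the equations $A^\top MB=0$.

Put $\mathcal N_0=\mathcal M$. While $\mathcal N_{i-1}\neq0$, choose a vector $a_i$ that maximizes $d_i=\dim(a_i^\top\mathcal N_{i-1})$, and set

$$\mathcal N_i=\{M\in\mathcal N_{i-1}:a_i^\top M=0\}.$$

Then $T\ge d_1\ge d_2\ge\dots\ge1$ and $\sum_id_i=\dim\mathcal M$. The $a_i$ are linearly independent, so there are at most $T$ of them.

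For generic vectors $v_1,\dots,v_T$, no nonzero element of $a_i^\top\mathcal N_{i-1}$ annihilates all of $v_1,\dots,v_{d_i}$. By induction on $i$, the equations $a_i^\top Mv_j=0$ for $j\le d_i$ put $M$ in every $\mathcal N_i$. They therefore force $M=0$.

Group the indices $i$ into at most $\kappa$ consecutive runs of length at most $r$, all but the last being full. The equations of a run that starts at $i$ are covered by $\lceil d_i/r\rceil$ pairs $(A,B)$. For the first run this is at most $\kappa$. For each later run, $d_i$ is at most the average of the $d$'s in the preceding run. The total is at most $\kappa+\dim\mathcal M/r^2+(\kappa-1)$, which proves the claim.

Now let $\mathcal S_j$ be the space of pairs $(E,F)$ that satisfy the equations for $P^{(1)},\dots,P^{(j)}$. Let $\mathcal M_j$ be the image of $\mathcal S_{j-1}$ under $(E,F)\mapsto EP^{(j)}-P^{(j)}F$. Then $\dim\mathcal M_j=\dim\mathcal S_{j-1}-\dim\mathcal S_j$, so these dimensions sum to at most $2T^2$. The claim gives tests with matrix $P^{(j)}$ that cut $\mathcal S_{j-1}$ down to $\mathcal S_j$. Together they form a complete list of the stated size. ∎

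### B.3 Attention Patterns, Corollary 3.6 and Lemma 4.1

Since $X$ has full column rank, the rotated queries $\Theta_tQx_t$ and keys $\Theta_tKx_t$ can be prescribed independently for all tokens. Fix distinct unit vectors $u_t\in\mathbb R^2$. Two kinds of pattern arise in the limit $\beta\to\infty$.

*Hard attention.* Let $\pi(t)$ be any token visible to $t$. With keys $u_s$ and queries $\beta u_{\pi(t)}$, token $t$ attends only to $\pi(t)$.

*Anchored attention.* Call the first token of each sequence its anchor. In the causal setting this is the start token. Give anchors the key $0$ and all other tokens the key $(u_s,-1)$. Give a non-anchor $t$ the query $(\beta u_t,\beta-c_t)$. Its score is $0$ on the anchor and $c_t+\beta(u_t^\top u_s-1)$ on any other visible token $s$. In the limit it puts an arbitrary weight $p_t\in(0,1)$ on itself and $1-p_t$ on the anchor. With the query $(0,0,\beta)$, an anchor attends only to itself.

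**Proof of Corollary 3.6.** For part 1, take three matrices: the identity, anchored attention with distinct $p_t$, and a cyclic shift within each sequence.

The identity forces $E=F$. For a non-anchor $t$, the coordinate vector $e_t$ is an eigenvector of the second matrix, with the simple eigenvalue $p_t$. Hence $e_t$ is an eigenvector of $E$. Because $E$ commutes with the cyclic shift, all coordinate vectors of that sequence are eigenvectors of $E$ with the same eigenvalue. Every sequence has a non-anchor, so $E\in\operatorname{span}(\Pi_i)$. Apply Lemma 3.5 with $q=3$, repeat tests if necessary so that $w\ge\kappa$, and use Theorem 3.4.

For part 2, the vector $X^\top\omega$ is arbitrary. Thus $\mathcal P$ contains a nonzero multiple of the identity and a diagonal matrix with distinct entries. With the first, $T^2$ single-entry tests force $E=F$. With the second, $T^2-T$ more force $E$ to be diagonal. Theorem 3.4 applies with $w=2T^2-T$ and $\kappa=T$. ∎

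**Proof of Lemma 4.1.** The three limits of $P'$ come from hard attention to oneself, anchored attention, and hard attention to the predecessor.

Divide the $T$ indices into $\kappa$ groups of size at most $r$. With $P'=I$, one test for each ordered pair of groups forces $E=F$. With $P'$ diagonal and the $p_t$ distinct, the matrix $\operatorname{diag}(1,P')$ has distinct diagonal entries, so another $\kappa^2$ tests force $E$ to be diagonal.

With the shift, the $(t,t-1)$ entry of $EP-PF$ is $E_{tt}-E_{t-1,t-1}$ whenever $t-1$ and $t$ are private tokens of the same sequence. For each group, one test inspects its rows and the columns of their predecessors. These $\kappa$ tests make $E$ constant on each sequence. ∎

### B.4 Proof of Lemma 4.2

Almost every $V_h$ is injective on a fixed space of dimension $\ell\le r$.

In the basis $\bar x_1,\dots,\bar x_\ell$, the map $N_hN_1^{-1}$ has the upper triangular matrix $P_{h,i}^\top P_{1,i}^{-\top}$. Thus $C$ is strictly upper triangular. Its entries are analytic in the weights, since $P_{1,i}$ has a positive diagonal.

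Let the first three heads tend to the three patterns of Lemma 4.1, with distinct $p_t$. The superdiagonal entries of $C$ tend to $p_t-p_{t+1}\neq0$. They are therefore all nonzero for almost all $\theta$. A strictly upper triangular matrix with a nowhere zero superdiagonal has the stated kernels. ∎

### B.5 Proof of Lemma 4.3

Fix a head and a private token $t$, and drop the head index. For $0\le s\le t$, put $k_s=\Theta_t^\top\Theta_sKx_s$ and $v_s=Vx_s$. Let $\delta_t$ be column $t$ of $\Delta$. Differentiating the softmax gives

$$\xi_t=\sum_{s=0}^tP_{ts}\,k_s\Big(v_s-\sum_{s'=0}^tP_{ts'}v_{s'}\Big)^{\!\top}O^\top\delta_t
=\mathbf K\,(\operatorname{diag}p-pp^\top)\,\mathbf V^\top O^\top\delta_t.$$

Here $p=(P_{t1},\dots,P_{tt})$, and $\mathbf K$ and $\mathbf V$ have the columns $k_s-k_0$ and $v_s-v_0$ for $1\le s\le t$. In particular, $\xi_t\in\operatorname{col}\mathbf K=\mathcal K_t$. The entries of $p$ are positive and sum to less than one, so $\operatorname{diag}p-pp^\top$ is positive definite.

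Keys and values can be prescribed freely. Since $\ell\le r$, and since there are at least $\kappa$ working heads, the following hold for almost all working $(Q_h,K_h,V_h)$:

- all the matrices $\mathbf K$ and $\mathbf V$ have full column rank;
- the vectors $K_hx_t-\Theta_t^\top\Theta_0K_hx_0$, stacked over the working heads, are linearly independent as $t$ ranges over all private tokens.

Fix such weights. The vectors $O_h^\top\delta_t$ can be prescribed independently, because $\Delta$ has full column rank. Hence the linear map from the working output matrices to $(\xi_{h,t})\in\prod_{h,t}\mathcal K_{h,t}$ is onto. Both parts of the lemma are rank conditions, so it suffices to give one choice of the $\xi_{h,t}$ for each.

For part 1, take $\xi_{h,t}=K_hx_t-\Theta_t^\top\Theta_0K_hx_0$. The stacked vectors are independent. The rows of the stacked query gradient therefore span the same space as the private tokens.

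For part 2, fix $t$ and choose $\xi_{1,s}$ for $s=t+1,\dots,\ell$ in turn. The space $\mathcal K_{1,t}+\operatorname{span}(\xi_{1,t+1},\dots,\xi_{1,s-1})$ has dimension $s-1$, while $\dim\mathcal K_{1,s}=s$. So $\xi_{1,s}$ can be chosen outside it. ∎

### B.6 Proof of Theorem 5.2

For block $j$, let $O^j$ be the concatenation of its output matrices. Let $Y^j$ be the stack of the matrices $V_h^jX^j(P_h^j)^\top$, and let $\Delta^j$ be its upstream gradient. Then

$$S^{j+1}=S^j+O^jY^j,\qquad\nabla O^j=\Delta^j(Y^j)^\top.$$

Almost all gains are invertible.

**Reduction to switched-off blocks.** Each condition below asks that a matrix, analytic in the parameters, reach a given rank. Write $O^j=\tau\tilde O^j$ for all $j$. The explicit factors of $\tau$ only rescale rows or columns of these matrices. After removing them, each matrix is analytic at $\tau=0$. If it reaches the rank there, it does so for small $\tau\neq0$, and hence for almost all parameters.

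We may thus check each condition separately at $\tau=0$, with unit gains. At this point every block has the same stream $S=S^1$, the same input $X=SD$, and the same upstream gradient $\Delta$. None of these depends on the weights of the heads.

**The rank of $\Delta$.** Let $\gamma_t$ be the gradient of the loss with respect to the logits at position $t$. As these logits vary, $\gamma_t$ covers a nonempty open subset of the sum-zero hyperplane, which has dimension at least $T$. Since $X$ has full column rank, we can choose $UX$ so that the $\gamma_t$ are independent.

Let $\Pi_\perp$ be the orthogonal projection onto $(\operatorname{col}S)^\perp$. Differentiating the normalization gives $\Pi_\perp\delta_t=D_{tt}\Pi_\perp U^\top\gamma_t$. The matrix $U\Pi_\perp$ can be chosen independently of $UX$, and $d-T\ge T$. We can therefore make these $T$ vectors independent. Fix this $U$, so that $\Delta$ has rank $T$.

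**Linking the blocks.** In each block, give all heads the same invertible $P$. Since $Hr\ge T$, $m\ge T$ and $d\ge2T$, we can choose the value and output matrices so that:

- the stack of the matrices $\tilde O_h^\top\Delta P_h$ has rank $T$;
- the matrix $(S^j\,|\,\tilde O^jY^j)$ has rank $2T$.

For almost all parameters, the server thus obtains $\operatorname{col}S^j$ from the value gradients, after undoing the gain. It obtains $\operatorname{col}Y^j$ from $\nabla O^j$.

Let $j<2L$. Given a vector $S^jv$, there is exactly one $y\in\operatorname{col}Y^j$ with $S^jv+O^jy\in\operatorname{col}S^{j+1}$, namely $y=Y^jv$. Indeed, by the rank $2T$ condition, the equation $S^jv+O^jY^jv'=(S^j+O^jY^j)v''$ forces $v=v'=v''$.

The server picks a basis $S^1g$ of $\operatorname{col}S^1$ that begins with the start token. Here $g$ is an unknown invertible matrix with $ge_0=e_0$. By the previous paragraph, it can compute $S^jg$ and $Y^jg$ for all $j<2L$. From $\nabla O^j$ it then obtains $\Delta^jg^{-\top}$.

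For a head of such a block, drop the block index and put

$$M_h=P_hD,\qquad A_h=\Delta^\top O_h,\qquad B_h=S^\top\Gamma V_h^\top.$$

The server knows $g^\top B_h$ from $Sg$, $g^\top M_hB_h$ from $Yg$, and $A_h^\top g^{-\top}$ from $\Delta g^{-\top}$. It knows $A_h^\top M_hg^{-\top}$ from $\nabla V_h\Gamma^{-1}=A_h^\top M_hS^\top$. It can therefore evaluate

$$A_h^\top(EM_h-M_hE)B_h \tag{5}$$

as a linear function of $\hat E=g^\top Eg^{-\top}$, with the same $g$ in every block. We describe the next two steps in terms of $E$. The server carries them out on $\hat E$.

**Separating the sequences.** The space $\mathcal V_0=\{v:v_0=0\}$ is preserved by $g^\top$. In an attention block, $M_h$ also preserves it and acts on it as $P_h'D'$, where $D'$ is the private part of $D$. Moreover, $B_hc\in\mathcal V_0$ whenever $c\perp V_hx_0$.

The server solves for all maps $E:\mathcal V_0\to\mathcal V_0$ such that (5) annihilates these vectors $c$, for all $LH$ attention heads. To make the system analytic, let $c$ run over the columns of $\|v\|^2I-vv^\top$, where $v=V_hx_0$. Maps that are scalar on each sequence are always solutions.

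At $\tau=0$, the matrices $A_h$ (with the factor $\tau$ removed) and $B_h$ are free. Let the first column of $B_h$ be $e_0$, and let its other columns be private coordinate vectors or zero. A head can then inspect any $(r-1)\times(r-1)$ submatrix of $[E,P_h'D']$.

Take $P'$ diagonal such that $P'D'$ has distinct diagonal entries. Then $\kappa'^2$ heads force $E$ to be diagonal. With the shift, $\kappa'$ further heads make it scalar on each sequence, as in Lemma 4.1. Since $\kappa'(\kappa'+1)\le LH$, there are no other solutions for almost all parameters. The eigenspaces of a random solution are the coordinate spaces $\mathbb R^{I_i}$ of the sequences.

**Separating the tokens.** Fix a sequence $i$. The server now solves for maps $E:\mathbb R^T\to\mathbb R^{I_i}$ that vanish on $\mathbb R^{I_k}$ for all $k\neq i$. It requires (5) to vanish for the $(L-1)m$ neurons in the gated blocks with $j<2L$.

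Such an $E$ has entries only at $(t,s)$ with $t\in I_i$ and $s\in I_i\cup\{0\}$. At most $\ell^2$ of these positions are off the diagonal. Diagonal $E$ are always solutions, since $M_h$ is diagonal.

At $\tau=0$, a neuron with $A_h=e_t$, $B_h=e_s$ and $(M_h)_{tt}\neq(M_h)_{ss}$ forces $E_{ts}=0$. Such a neuron exists because $\sigma$ is nonconstant. Since $\ell^2\le(L-1)m$, only diagonal solutions remain for almost all parameters.

The nonzero eigenvalues of a random solution give the projections $\hat\Pi_t=g^\top e_te_t^\top g^{-\top}$ for $t\in I_i$. The column space of $\Gamma^1(S^1g)\hat\Pi_t^\top$ is the line through $x_t^1$.

**Recovering the scales.** In the first block, the server solves $\nabla V_h\,\mu=O_h^\top\delta$ for all $h$, with $\mu\in\operatorname{col}X^1$ and $\delta\in\operatorname{col}\Delta^1$. Writing $u=(X^1)^\top\mu$ and $\delta=\Delta^1u'$, the equations become

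$$A_h^\top(P_hu-u')=0.$$

They hold for $u=u'=\mathbf 1$.

At $\tau=0$, let $\kappa$ heads have $P_h=I$ and let their $A_h$ jointly span $\mathbb R^T$. They force $u'=u$. Another $\kappa$ heads, with anchored attention and spanning $A_h$, force $p_tu_t+(1-p_t)u_0=u_t$, so that $u_t=u_0$. We have $2\kappa\le H$, so the solution is unique up to scale for almost all parameters.

Normalizing by $\mu^\top x_0^1=1$ gives $\mu^\top x_t^1=1$ for every $t$. This selects $x_t^1$ on its line. All the systems solved have polynomial size. ∎

### B.7 Proof of Corollary 5.3

The argument is a standard one about null sets under gradient steps, in the spirit of [22].

For one batch, an SGD step is the analytic map $\vartheta\mapsto\vartheta-\eta\nabla\mathcal L(\vartheta)$. At any chosen point, its Jacobian determinant is a polynomial in $\eta$ that equals one at $\eta=0$. Exclude its finitely many roots, for each batch.

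For the remaining $\eta$, the determinant is a nonzero analytic function of $\vartheta$. The step is thus a local diffeomorphism outside a closed null set, so preimages of null sets are null. Every iterate therefore has a density.

By Fubini's theorem, the exceptional parameters of the three theorems form a null subset of the full parameter space. Each iterate avoids it almost surely. ∎
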